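# LAYERSCREEN: Polylogarithmic Approximation of Dynamic Screening in Quasi-Polynomial Time for Diseases with Few State Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening test can detect disease, and it can also tell the clinician when to test again. Ahuja, Zame and van der Schaar formulated this scheduling problem for non-Markov diseases with noisy tests and external information. Their method has no worst-case approximation ratio. We prove one for their entire model.

Suppose that the model is known, that its posterior can be sampled, and that tests are conditionally independent given the disease trajectory and the external information. Let $K$ be the number of possible trajectories, $T$ the horizon and $C$ the largest loss in units of one screen. Put $n=\max\{T,C\}/\varepsilon$. We construct a policy whose expected cost is $O((1+\ln K)\log^3 n)\,(J^*+\varepsilon)$, where $J^*$ is the cost of the best adaptive policy. It runs in quasi-polynomial time, and in polynomial time when the model is an explicit list of scenarios. The ratio is polylogarithmic when the disease changes state a bounded number of times.

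Some restriction of this kind is necessary. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm has ratio $(1-\eta)\ln K$, for any fixed $\eta\in(0,1)$. Under the same assumption, none has ratio $2^{\log^{1-\eta}(|\mathcal S|T)}$ on unrestricted hidden Markov diseases with state space $\mathcal S$.

## 1 Introduction

Screening programs trade the burden of testing against the harm of late detection. A personalized program makes this trade for each patient and revises it after every result. The DPSCREEN framework [1] poses the problem in great generality: the disease is any finite-state process, the law of a test may depend on the whole past of that process, and symptoms may bring the patient in early.

The question behind that work is whether a provably good policy can be computed at this level of generality. The error bound in [1] measures how densely a set of sampled beliefs covers the belief simplex. A dense cover has size exponential in the number of disease trajectories, so the bound leaves the question open.

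There are four obstacles. (1) Tests expire. A skipped test cannot be done later, so one cannot greedily choose the best remaining test, or repeat a test to remove its noise. (2) Several tests may be valuable together although each is useless alone. (3) Most of the delay cost may come from very rare patients, so it is not enough to imitate the optimal policy with constant probability. (4) The optimal policy may screen a small group intensively, and can afford this only because earlier tests made the group small.

We give an algorithm, LAYERSCREEN, that overcomes these obstacles when the model is known and its posterior can be sampled (Theorem 1). Up to an additive tolerance, its ratio is $O((1+\ln K)\log^3 n)$, and its running time is quasi-polynomial. It needs no Markov property, no lower bound on sensitivity and no convexity of the delay cost. For a disease with at most $m$ changes of state, $\ln K\le(m+1)\ln(|\mathcal S|T)$. This covers survival models and irreversible multistage models with arbitrarily dependent sojourn times. To our knowledge, no polylogarithmic ratio was known for this problem, even with noiseless tests.

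We also prove, under a standard complexity assumption, that the factor $\ln K$ is needed and cannot be replaced by any power of $\log(|\mathcal S|T)$ (Theorem 2). Thus a bound on the number of state changes suffices for a polylogarithmic ratio, while the Markov property does not.

## 2 Model and Problem Formulation

**Time** There are $T\ge2$ slots. We fix the patient's features throughout. The minimum of an empty set of slots is $\infty$.

**Disease Model and External Information** The hidden disease trajectory $\theta$ takes at most $K$ values. In slot $t$ the clinician receives a free signal $Y_t$ from a finite set. The joint law of $X=(\theta,Y_1,\dots,Y_T)$ is arbitrary.

**Tests** The test in slot $t$ costs $c_t\in(0,1]$ and has a result $Z_t$ in a finite set $\mathcal Z$. Given $X$, the results are independent, and $Z_t$ has a law $P_t=P_t(\cdot\mid\theta,Y_t)$. Results in $\mathcal Z^+\subset\mathcal Z$ are *positive*. The other results may also be informative.

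**Screening Policies** In slot $t$ a policy sees $Y_t$, tosses fresh coins and decides whether to test. It sees $Z_t$ only if it tests. The detection time $d(\pi)$ is the first slot in which the policy $\pi$ sees a positive result.

**Expected Costs** Detection at time $t\in\{1,\dots,T,\infty\}$ incurs a loss $\ell(X,t)\in[0,C]$ that is nondecreasing in $t$. Write

$$N(\pi)=E\sum_{t:\ \pi\text{ tests}}c_t,\qquad D(\pi)=E\,\ell(X,d(\pi)),\qquad J(\pi)=N(\pi)+D(\pi),$$

and let $J^*=\min_\pi J(\pi)$.

**Relation to DPSCREEN** In [1], external information above a threshold triggers a visit. The objective puts weight $w<1$ on delay and weight $1-w$ on screens, which are discounted by $\delta$. That model embeds in ours as follows.

In a triggered slot, let $Y_t$ be everything seen at the visit and let $Z_t$ be blank. In any other slot, let $Y_t$ be blank and let $Z_t$ be everything a visit would reveal. Take $c_t=\delta^t$. Let $d_0$ be the first triggered visit with a positive test, put $t'=\min\{t,d_0,T\}$, and set

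$$\ell(X,t)=\frac{w}{1-w}\,(\text{delay cost accrued by }t')+\sum_{u\le t'}\delta^u\,\mathbf 1\{u\text{ is triggered}\}.$$

Stopping a policy at diagnosis, and dropping its blank tests, leaves $D$ unchanged and does not increase $N$. For such policies, $(1-w)J$ is the objective of [1]. The next appointment is found by running the policy forward on blank signals.

**Access to the Model** We can evaluate $P_t$ and $\ell$. We can also sample $(X,Z_1,\dots,Z_T)$ conditional on the signals so far and any set of past results. Each such call, and each arithmetic operation, counts as one step. Bayes' rule implements the sampler for the model of [1] when the trajectories are listed. For hidden Markov models, forward filtering and backward sampling implement it without a list.

**Comment** We use one special feature of screening: policies can be superposed. Running two policies together costs at most the sum of their screening costs and detects disease as soon as either does.

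## 3 Proposed Approach

We build the policy in layers. Each layer runs the previous policy unchanged and adds tests. All proofs are in the Appendices.

**Records** The *record* $V$ of a policy consists of $X$, the policy's coins and the results it sees. A *weight* is a bounded nonnegative function of the record. It may depend on the hidden trajectory and on the future, so the clinician uses only its conditional expectations.

### 3.1 Constructing One Layer

Fix a policy $\pi$ with record $V$, and a weight $U$. We construct a policy $\pi'$ with record $V'$. Let $H_t$ be the history of $\pi'$ when it decides in slot $t$. It consists of the signals and coins through slot $t$ and the results seen before $t$. Let $\chi_t$ indicate that none of these results was positive.

Write $h(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$, and define the *index*

$$I_t=\min_q E[U\,h(P_t,q)\mid H_t]+\chi_t\,E[U\,P_t(\mathcal Z^+)\mid H_t].\tag{1}$$

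The minimum is over laws on $\mathcal Z$. Let $q_t$, a function of $H_t$, attain it. The first term of (1) measures what the test would teach us, and the second measures its chance of detection.

The layer uses its coins in slot $t$ to form a simulation estimate $\hat I_t$, with $\sum_tE|\hat I_t-I_t|\le\xi$. The policy $\pi'$ tests in slot $t$ if $\pi$ does, or if $\hat I_t\ge c_t$.

**Lemma 1** $N(\pi')-N(\pi)\le(1+\ln K)\,EU+\xi$.

The next lemma says that the tests we skip can be replaced by invented results, as far as any competitor within a budget is concerned.

A *budget* is a nonnegative nondecreasing process $B_t$, determined by $H_t$, such that $10B_T\le U$. Fix a deterministic competitor $\sigma$, defined on all histories. Let $\kappa_t$ be its screening cost through slot $t$, and let

$$\zeta=\min\{t:\kappa_t>B_t\}.$$

Define its truncated transcript $S=(S_1,\dots,S_T)$ by $S_t=Z_t$ if $t<\zeta$ and $\sigma$ tests in slot $t$. Otherwise $S_t$ is blank.

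The *surrogate law* $Q$ gives $V'$ its true distribution. Conditional on $V'$, it draws the results not seen by $\pi'$ independently from the laws $q_t$. It is used only in the analysis.

**Lemma 2** Let $e_\sigma=20N(\sigma)+10\xi$. Every function $F$ of $(V',S)$ with $0\le F\le U$ satisfies

$$EF\le2E_QF+e_\sigma,\qquad E_QF\le2EF+e_\sigma.\tag{2}$$

Moreover,

$$E\big[U\,\mathbf 1\{d(\sigma)<\min(\zeta,d(\pi'))\}\big]\le2e_\sigma.\tag{3}$$

### 3.2 Constructing the Approximately Optimal Policy

We do not know for which patients, or when, the competitor spends heavily. We therefore construct its budget through a sequence of *alarms*, each of which raises the budget by a factor $\beta$.

Choose a price $\lambda>0$ and a tolerance $\varepsilon\in(0,1]$. Put $n=\max\{T,\lambda C\}/\varepsilon$, choose $\beta\in[2,n]$, and set

$$L=1+\lceil\log_\beta n\rceil,\qquad b_s=\varepsilon\beta^s,\qquad \xi=\varepsilon/L,\qquad \alpha=7\beta L^2(1+\ln K).$$

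LAYERSCREEN starts with the policy $\pi_0$ that never tests. For $j=1,\dots,L$, phase $j$ constructs $\pi_j$ from $\pi_{j-1}$ in two steps.

**1. Price the remaining loss** Set $W=\lambda\beta^{j-L}\,\ell(X,d(\pi_{j-1}))$. This weight stays fixed during the phase. Set $\tau_0=1$.

**2. Add $L$ layers** For $s=0,\dots,L-1$, put

$$B^s_t=\max\{b_i:i\le s,\ \tau_i\le t\},\qquad U_s=10B^s_T+L\big(W+b_{s+1}\mathbf 1\{\tau_s\le T\}\big).\tag{4}$$

Add a layer with weight $U_s$. This layer also estimates $R_t=E[W\mid H_t]$, with $\sum_tE|\hat R_t-R_t|\le\xi$. Its alarm time is

$$\tau_{s+1}=\min\{t\ge\tau_s:\hat R_t\ge b_{s+1}\}.$$

The output is $\pi_L$.

**Comment** The last term of (4) gives weight to everyone who will set off the previous alarm, including patients who never become ill. The next layer therefore buys early information about these patients too. This addresses the fourth obstacle in the Introduction.

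**Proposition 1** In each phase,

$$N(\pi_j)-N(\pi_{j-1})\le\alpha\,(EW+\varepsilon),$$

and every policy $\sigma$ satisfies

$$E\big[W\,\mathbf 1\{d(\sigma)<d(\pi_j)\}\big]\le40\beta\,(N(\sigma)+\varepsilon).$$

**Approximation Error** Each phase concentrates on the loss that earlier phases left behind. Summing over the phases gives the main result.

**Theorem 1** In the model of Section 2, the output $\pi$ of LAYERSCREEN satisfies, simultaneously for every policy $\sigma$,

$$D(\pi)\le D(\sigma)+\frac{40\beta}{\lambda}\,(N(\sigma)+\varepsilon),\tag{5}$$

$$N(\pi)\le\alpha\big[\,2\lambda D(\sigma)+41\beta^2L\,(N(\sigma)+\varepsilon)\,\big].\tag{6}$$

In particular, for $\lambda=1$,

$$J(\pi)\le300\,\beta^3L^3(1+\ln K)\,(J^*+\varepsilon).\tag{7}$$

Running $\pi$ for one patient takes $|\mathcal Z|\,n^{O(L^2)}$ steps. If the joint law of $(X,Z_1,\dots,Z_T)$ is given as a list of $K$ scenarios, a deterministic policy with the same guarantees can be computed in a number of steps polynomial in $K$, $T$, $|\mathcal Z|$ and $L$.

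**Computational Complexity** Taking $\beta=2$ gives the ratio $O((1+\ln K)\log^3n)$ in $|\mathcal Z|\exp(O(\log^3n))$ steps. For a fixed integer $r$, taking $\beta=\max\{2,n^{1/r}\}$ gives the ratio $O(r^3n^{3/r}(1+\ln K))$ in $|\mathcal Z|\,n^{O(r^2)}$ steps.

**Diseases with Few State Changes** A trajectory with at most $m$ changes is specified by its initial state and $m$ pairs of a time and a state. Hence $K\le(|\mathcal S|T)^{m+1}$, and for $\beta=2$ the ratio is

$$O\big((m+1)\log(|\mathcal S|T)\log^3n\big).$$

**Matching a Target Delay** The experiments in [1] minimize screening subject to a tolerance on delay. Suppose that some policy has $N\le N_0$ and $D\le D_0$, where $D_0>0$. For $\gamma>0$, take $\beta=2$ and $\lambda=80(N_0+\varepsilon)/(\gamma D_0)$. Then (5) and (6) give

$$D(\pi)\le(1+\gamma)D_0,\qquad N(\pi)=O\big((1+\ln K)L^2(L+1/\gamma)\big)\,(N_0+\varepsilon).$$

So all the logarithmic factors can be placed on the cost of scheduled screens.

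## 4 Limits of Approximation

Call an instance *simple* if it has the following properties:

- The disease is an explicitly given, possibly time-inhomogeneous Markov chain on $\mathcal S$, with an absorbing disease state.
- There is no external information.
- The test result is a function of the slot and the current state, and is positive exactly in the disease state.
- The loss is proportional to the delay, $C\le T^4$, and $c_t=(1-T^{-2})^t$.

These are instances of the model of [1]. An algorithm *has ratio* $\rho$ if it runs a policy with $J(\pi)\le\rho\,(J^*+1/T)$.

**Theorem 2** Assume that NP has no bounded-error randomized quasi-polynomial algorithms, and fix $\eta\in(0,1)$. No randomized algorithm running in time quasi-polynomial in $|\mathcal S|T$ has

(a) ratio $(1-\eta)\ln K$ on simple instances, even if the $K$ trajectories are listed and each changes state at most once; or

(b) ratio $2^{\log^{1-\eta}(|\mathcal S|T)}$ on all simple instances.

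Part (a) is a direct reduction from set cover. Part (b) uses a disease that repeatedly generates and forgets information, so that it has few states and very many trajectories.

## 5 Related Works

**Screening frameworks:** The closest work is [1], from which we take the problem. Its error bound follows the analysis of point-based value iteration [2]. The personalized screening models in [3], [4] are partially observed Markov decision processes for particular cancers. These works do not give an approximation ratio together with a subexponential running time for the general model.

**Controlled sensing and planning:** Observations on a Markov chain can be scheduled optimally when they reveal the state [5]. Quasi-polynomial planning is possible when the observations at every step satisfy an observability condition [6]. That condition fails when a skipped test reveals nothing, and Theorem 2(b) shows that the resulting problem is hard even to approximate.

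**Decision trees and active testing:** The optimal decision tree problem has an $O(\log K)$-approximation [7]. Noisy hypothesis testing has polylogarithmic approximations under a separation condition, when tests can be repeated [8]. Precedence constraints, under which a test requires other tests first, are studied in [9]. In all these problems an unused test remains available, whereas here it is lost.

**Sources of the techniques:** Buying an observation when plausible hypotheses disagree, and charging it to information gain, comes from query by committee [10]. Reweighting the remaining loss is the idea of boosting [11] and of greedy set cover. Nested simulation of small depth has been used for optimal stopping [12]. Lemma 3 below is a version of Hellinger subadditivity [13], [14], which we prove directly. Theorem 2(b) combines secret sharing for formulas [15] with gap amplification by recursive composition, as in [16]. The new ingredients of Theorem 1 are the comparison with a budgeted competitor in Lemma 2 and the alarms that construct its budget.

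## 6 Conclusion

For a known disease with few state changes and conditionally independent tests, dynamic screening can be approximated within a polylogarithmic factor in quasi-polynomial time, up to an additive tolerance. Under a standard complexity assumption, the same is impossible for all hidden Markov diseases. These are worst-case results: the constants are large, and we make no claim about clinical performance. It remains open whether the factor $\log^3n$ can be removed, and whether a polylogarithmic ratio is possible in polynomial time for noisy models that are not given as scenario lists.

## Appendix A: Proof of Lemma 1

Fixing the record of a policy fixes $X$, the coins and the tested results. It places no condition on the other results. Therefore:

> (∗) Given the record of a policy, the results it did not see are independent with laws $P_t$.

Let $a_t$ indicate that the layer adds a test in slot $t$. It is determined by $H_t$. Since $a_tc_t\le a_t\hat I_t$, the added cost is at most $\sum_tE[a_tI_t]+\xi$. We bound the two terms of the index separately, and may assume that $EU>0$.

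The history $H_t$ is a function of $V$, the new coins and the results before $t$. By (∗), on the event $\{a_t=1\}$ the law of $Z_t$ given $(V,H_t)$ is $P_t$. So the second term of (1) contributes

$$E\Big[U\sum_ta_t\chi_t\mathbf 1\{Z_t\in\mathcal Z^+\}\Big]\le EU,$$

because at most one summand is nonzero.

For the first term, let $\nu$ be the law with density $U/EU$. As $U$ is a function of $V$, the conditional law just described is the same under $\nu$. Also, $P_t$ is determined by $(\theta,H_t)$. Put $\bar P_t=E_\nu[P_t\mid H_t]$, and let $\operatorname{Ent}_\nu$ denote conditional Shannon entropy under $\nu$. Then $E_\nu[a_t\operatorname{KL}(P_t\|\bar P_t)]$ is the mutual information between $\theta$ and the added observation, given $H_t$. The history $H_{t+1}$ contains both $H_t$ and that observation, so

$$E_\nu[a_t\operatorname{KL}(P_t\|\bar P_t)]\le\operatorname{Ent}_\nu(\theta\mid H_t)-\operatorname{Ent}_\nu(\theta\mid H_{t+1}).$$

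Here $H_{T+1}$ is the final history. Take $q=\bar P_t$ in (1), use $h\le\operatorname{KL}$, and sum over $t$. The first term contributes at most $EU\cdot\ln K$. ∎

## Appendix B: Proof of Lemma 2

**Lemma 3** Let $p$ and $q$ be laws of a sequence $(S_1,\dots,S_T)$ on a finite alphabet, specified by conditional laws $p_t$ and $q_t$ given the past. Let $x=E_q\sum_th(p_t,q_t)$. For every function $F$ with values in $[0,1]$,

$$E_pF\le2E_qF+5x,\qquad E_qF\le2E_pF+5x.$$

*Proof.* Draw the sequence from $q$ and put

$$u_t=\frac{p(S_{\le t})}{p(S_{\le t})+q(S_{\le t})}.$$

Then $u_0=1/2$ and $u_t<1$. Condition on the past and write $u=u_{t-1}$. If $u=0$, then $u_t=0$. Otherwise put $r=up_t+(1-u)q_t$, and let the sums below run over the support of $r$. We have $u_t-u=u(1-u)(p_t-q_t)/r$, evaluated at $S_t$. Since $q_t=r-u(p_t-q_t)$ and $\sum(p_t-q_t)=0$,

$$E_q[u_t-u\mid S_{<t}]=-u^2(1-u)\sum\frac{(p_t-q_t)^2}{r}.$$

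By Cauchy–Schwarz, $(\sqrt{p_t}+\sqrt{q_t})^2\le r/(u(1-u))$. So this drift is at least $-h(p_t,q_t)$, and $E_qu_T\ge1/2-x$.

Let $\Delta=\sum(p-q)^2/(p+q)$, summed over whole sequences. Then

$$E_qu_T=\sum\frac{pq}{p+q}=\frac12-\frac\Delta4,$$

so $\Delta\le4x$. By Cauchy–Schwarz again,

$$|E_pF-E_qF|\le\sqrt{\Delta\,(E_pF+E_qF)}\le\tfrac13(E_pF+E_qF)+3x.$$

Rearranging gives both claims. ∎

**Conditioning under $Q$.** Let $A$ be an event determined by $H_t$ and the unseen results before $t$. Under $Q$, the law of those results given $V'$ depends only on $H_t$. So $Q(A\mid V')$ is a function of $H_t$. For every bounded function $G$ of $V'$ it follows that

$$E_Q[G\,\mathbf 1_A]=E_Q\big[E[G\mid H_t]\,\mathbf 1_A\big].\tag{8}$$

One such event is

$$A_t=\{t<\zeta,\ \sigma\text{ tests in slot }t,\ \pi'\text{ does not}\}.$$

Define $y=\sum_tE_Q[I_t\mathbf 1_{A_t}]$.

**Change of law.** Condition on $V'$ and $S_{<t}$. Outside $A_t$, the value of $S_t$ is fixed and is the same under both laws. On $A_t$, it has law $P_t$ under the true law, by (∗), and law $q_t$ under $Q$.

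Apply Lemma 3 to $F/U$ conditional on $V'$, where $U>0$. Multiply by $U$ and take expectations. By (8) and (1),

$$\sum_tE_Q[U\,h(P_t,q_t)\,\mathbf 1_{A_t}]\le y.$$

We obtain

$$EF\le2E_QF+5y,\qquad E_QF\le2EF+5y.\tag{9}$$

**Bounding $y$.** Let $\kappa'$ be the screening cost of $\sigma$ in the slots before $\zeta$. On $A_t$ we have $\hat I_t<c_t$. The estimation errors have the same distribution under both laws, so

$$y\le E_Q\kappa'+\xi.$$

By the definition of $\zeta$, we have $10\kappa'\le10B_T\le U$. Applying (9) to $F=10\kappa'$ gives $E_Q\kappa'\le2N(\sigma)+y/2$. Hence $y\le4N(\sigma)+2\xi$, that is, $5y\le e_\sigma$. This proves (2).

**Missed detections.** Let $F$ be the variable inside the expectation in (3). It is a function of $(V',S)$. If $F>0$, then for $t=d(\sigma)$ the event $A_t$ occurs, $\chi_t=1$ and $Z_t\in\mathcal Z^+$. The triangle inequality for the vectors $\sqrt{q_t}$ and $\sqrt{P_t}$ gives

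$$q_t(\mathcal Z^+)\le2P_t(\mathcal Z^+)+2h(P_t,q_t).$$

Using (8) once more,

$$E_QF\le\sum_tE_Q[U\,\mathbf 1_{A_t}\,\chi_t\,q_t(\mathcal Z^+)]\le2y.$$

By (9), $EF\le9y\le2e_\sigma$. ∎

## Appendix C: Proof of Proposition 1

The weight $W$ and the alarms $\tau_0,\dots,\tau_s$ are functions of the record of the policy to which layer $s$ is added. The events $\{\tau_i\le t\}$ for $i\le s+1$ are determined by that layer's history $H_t$. Thus $U_s$ is a weight and $B^s$ is a budget for it.

**Screening cost.** Put $\bar w=EW+\varepsilon$. For $i\ge1$, using the history of the layer that defines $\tau_i$,

$$b_i\Pr(\tau_i\le T)\le\sum_tE[\hat R_t\mathbf 1\{\tau_i=t\}]\le\sum_tE[W\mathbf 1\{\tau_i=t\}]+\xi\le\bar w.$$

The same bound holds for $i=0$, since $b_0=\varepsilon$. So $EB^s_T\le L\bar w$, and (4) gives $EU_s\le(11+\beta)L\bar w$. By Lemma 1, each layer costs at most

$$(12+\beta)(1+\ln K)L\bar w\le7\beta(1+\ln K)L\bar w.$$

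The $L$ layers together cost at most $\alpha\bar w$.

**Late alarms.** The second claim is linear in $\sigma$, so we may fix its coins. Let $\zeta_s$ be the first slot in which $\kappa_t>B^s_t$. For $0\le s\le L-2$, define

$$\mathcal E_s=\{\tau_s\le\zeta_s<\tau_{s+1}\}.$$

This is the event that the competitor exceeds the current budget level before the next alarm.

Work with layer $s$ and its surrogate law $Q$. The event $\mathcal E_s\cap\{\zeta_s=t\}$ is determined by $H_t$ and the unseen results before $t$. On this event $\hat R_t<b_{s+1}$. Applying (8) and summing over $t$,

$$E_Q[W\mathbf 1_{\mathcal E_s}]\le b_{s+1}Q(\mathcal E_s)+\xi.$$

On $\mathcal E_s$ we have $\tau_s\le T$. So both $LW\mathbf 1_{\mathcal E_s}$ and $Lb_{s+1}\mathbf 1_{\mathcal E_s}$ are at most $U_s$, and both are functions of $(V',S)$. Applying (2) to them gives

$$E[W\mathbf 1_{\mathcal E_s}]\le2E_Q[W\mathbf 1_{\mathcal E_s}]+e_\sigma/L,\qquad b_{s+1}Q(\mathcal E_s)\le2b_{s+1}\Pr(\mathcal E_s)+e_\sigma/L.$$

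Also, $\mathcal E_s$ implies $\kappa_T>B^s_{\zeta_s}=b_s$. Combining these facts,

$$E[W\mathbf 1_{\mathcal E_s}]\le4b_{s+1}\Pr(\kappa_T>b_s)+3e_\sigma/L+2\xi.\tag{10}$$

**When no alarm is late.** Suppose that no $\mathcal E_s$ occurs. We claim that $\zeta_s\ge\tau_s$ for every $s$. This holds for $s=0$. If it holds for $s$, the failure of $\mathcal E_s$ gives $\zeta_s\ge\tau_{s+1}$. Since $B^{s+1}\ge B^s$, we get $\zeta_{s+1}\ge\zeta_s\ge\tau_{s+1}$.

From slot $\tau_{L-1}$ onward, the last budget equals $b_{L-1}\ge T$, which cannot be exceeded. Hence $\zeta_{L-1}=\infty$. Apply (3) to the last layer and use $U_{L-1}\ge LW$. The part of $E[W\mathbf 1\{d(\sigma)<d(\pi_j)\}]$ on which no $\mathcal E_s$ occurs is at most $2e_\sigma/L$.

**Summing up.** Since $\beta\ge2$, the levels $b_s$ below $\kappa_T$ sum to at most $2\kappa_T$. Adding (10) over $s$, we obtain

$$E[W\mathbf 1\{d(\sigma)<d(\pi_j)\}]\le8\beta N(\sigma)+3e_\sigma+2\varepsilon\le(8\beta+60)N(\sigma)+32\varepsilon.$$

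This is at most $40\beta(N(\sigma)+\varepsilon)$. ∎

## Appendix D: Proof of Theorem 1

**Guarantees.** Write $\lambda_j=\lambda\beta^{j-L}$, let $W_j$ be the weight $W$ of phase $j$, and put $\Gamma=40\beta(N(\sigma)+\varepsilon)$. The loss is nondecreasing and $d(\pi_j)\le d(\pi_{j-1})$, so

$$\ell(X,d(\pi_j))\le\ell(X,d(\sigma))+\ell(X,d(\pi_{j-1}))\,\mathbf 1\{d(\sigma)<d(\pi_j)\}.$$

Proposition 1 now gives $D(\pi_j)\le D(\sigma)+\Gamma/\lambda_j$. The case $j=L$ is (5).

By the choice of $L$, we have $EW_1\le\lambda_1C\le\varepsilon$. For $j\ge2$,

$$EW_j=\lambda_jD(\pi_{j-1})\le\lambda_jD(\sigma)+\beta\Gamma.$$

Since $\sum_j\lambda_j\le2\lambda$, Proposition 1 yields

$$N(\pi_L)\le\alpha\,[\,2\lambda D(\sigma)+L\beta\Gamma+2L\varepsilon\,],$$

which implies (6). For $\lambda=1$, add (5) and (6) with $\sigma$ optimal. Both $1+2\alpha$ and $40\beta+41\alpha\beta^2L$ are at most $300\beta^3L^3(1+\ln K)$. This proves (7).

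**Computing a layer.** Since $h(p,q)=2-2\langle\sqrt p,\sqrt q\rangle$, the first term of (1) equals

$$2E[U\mid H_t]-2\,\big\|E[U\sqrt{P_t}\mid H_t]\big\|_2.$$

So $I_t$ and $R_t$ are determined by conditional means of functions of $V$. The layer's fresh coins in slot $t$ do not affect these means.

To sample $V$ given $H_t$, first sample the model conditional on the signals and results seen so far. This is the correct conditional law, because the decisions to test depend only on those observations and on independent coins. Then run the previous policy on the sample, with its actual coins through slot $t$ and fresh coins afterward. This run determines $W$, the earlier alarms and $U$.

We have $W\le n$ and $b_s\le n^3$ for $s\le L$, so every weight is at most $\bar U=12Ln^3$. Replace the conditional means by averages of $M$ independent samples. Each scalar or vector average has expected Euclidean error at most $\bar U/\sqrt M$. So the expected errors of $\hat I_t$ and $\hat R_t$ are at most $5\bar U/\sqrt M$. It suffices to take

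$$M=\lceil(5T\bar U/\xi)^2\rceil=n^{O(1)}.$$

One run of a layer uses $1+TM$ runs of the previous policy and $|\mathcal Z|\,n^{O(1)}$ further steps. There are $L^2$ layers, which gives the bound $|\mathcal Z|\,n^{O(L^2)}$.

**Scenario lists.** Here we compute conditional means exactly, by summing over the scenarios consistent with the history. No coins are needed. For each layer, store its decisions and alarm time on every scenario. Given the earlier tables, the next table is filled slot by slot in polynomially many steps. ∎

## Appendix E: Proof of Theorem 2

In a simple instance, every test costs between $1-1/T$ and $1$.

### Part (a)

For every fixed $\eta'>0$, it is NP-hard to approximate set cover on $u$ elements within $(1-\eta')\ln u$ [17]. Take sets $\Sigma_1,\dots,\Sigma_m$ covering $\{1,\dots,u\}$, with minimum cover size $k$. We may assume that $u$ is large. Put $T=m+u+1$.

For each element $i$, with probability $T^{-3}$ the patient starts in a state of type $i$ and enters the disease state in slot $m+i$. Otherwise the patient stays healthy. So $K=u+1$. In a slot $t\le m$, the test returns "suspicious" for the types $i\in\Sigma_t$. All other nonpositive results are "normal". The loss is $T^3$ per slot of delay.

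Consider the policy that tests in the slots of a minimum cover, and in every slot after a suspicious result. It has no delay, so $J^*\le k+1/T$.

Conversely, fix the coins of any policy, and let $A$ be the set of slots in which it tests a healthy patient. Call $i$ *missed* if $m+i\notin A$ and no $t\in A$ with $t\le m$ has $i\in\Sigma_t$. A missed type looks healthy until onset and is not tested at onset. It therefore contributes at least $1$ to $D$. Hence, for these coins,

$$J\ge(1-2/T)\,\big(|A|+\#\text{missed}\big).$$

From $A$ we obtain a cover of size at most $|A|+\#\text{missed}$. Take $\Sigma_t$ for each $t\in A$ with $t\le m$, and one set for each element still uncovered.

An algorithm with ratio $(1-\eta)\ln K$ therefore produces a cover of expected size at most $(1-\eta+o(1))\,k\ln u$. By Markov's inequality, the best of $O(T)$ runs is within a factor $1+1/T$ of this bound with probability at least $2/3$. This contradicts the assumption. ∎

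### Part (b)

**The starting gap.** There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard [18]. Given a cubic graph on $v$ vertices and an integer $k\in[v/2,v]$, distinguish the *yes case*, in which there is a vertex cover of size at most $k$, from the *no case*, in which every vertex cover has size greater than $(1+2\gamma)k$.

Let $\phi(A)$ be the fraction of edges touched by a vertex set $A$. There are $3v/2$ edges, so $\phi(A)\le2|A|/k$. In the no case, a set of size at most $(1+\gamma)k$ misses more than $\gamma k$ edges, so it has $\phi(A)\le1-\gamma/3$.

Put $g=1+\gamma/2$, and choose a constant integer $r\ge2$ with $2(1-\gamma/3)^{r\gamma/4-1}\le1/g$. In the no case, all vertex sets $A_1,\dots,A_r$ satisfy

$$\prod_{i=1}^r\phi(A_i)\le\frac{\sum_i|A_i|}{grk}.\tag{11}$$

To see this, let $a=\sum_i|A_i|/(rk)$. The claim is trivial if $a\ge g$. Otherwise, at least $r(1-g/(1+\gamma))\ge r\gamma/4$ of the sets have size at most $(1+\gamma)k$. The smallest set has $\phi\le2a$. So the product is at most $2a(1-\gamma/3)^{r\gamma/4-1}\le a/g$.

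**The disease.** We define *blocks* of slots, each carrying a one-bit *value*. A block of depth $0$ is one slot. Its value is a fair bit, which the test in that slot reveals.

A block of depth $j\ge1$ consists of $rv$ consecutive child blocks of depth $j-1$, followed by one *key slot*. The children are indexed by pairs $(i,x)$, where $i\le r$ and $x$ is a vertex, and their values are $z_{i,x}$. The block draws $r$ uniform edges $x_iy_i$, and its value is $\bigoplus_iz_{i,x_i}$. The test in the key slot reveals the *key*, which consists of these edges and the bits $z_{i,x_i}\oplus z_{i,y_i}$. All bits at depth $0$ and all edges are drawn independently.

Fix a depth $d\ge1$. Put $\Lambda=(grk)^d$, and let $m$ be the least positive even integer with $2^{m/2}\ge m\Lambda$. Then $2^m=v^{O(d)}$. The instance consists of $m$ top-level blocks of depth $d$, followed by $2^m+1$ final slots. The $m$ top-level values, read in binary, select the onset time among the first $2^m$ final slots. Tests in the final slots reveal only whether the disease is present. The loss is $4^m$ per slot of delay.

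A Markov chain can generate this process while storing only:

- the top-level values found so far and the current bit;
- for each of the at most $d$ blocks of positive depth in progress, its $r$ edges and the values found so far at their endpoints.

So the instance is simple, and its size and construction time are $v^{O(d)}$.

**The yes case.** To learn the value of a block, recursively learn the children $(i,x)$ with $x$ in the vertex cover, and then read the key. Each drawn edge has a known endpoint, so this determines the value. By induction, it takes at most $2(rk)^j-1$ tests at depth $j$. After learning all top-level values, test once at onset. Thus

$$J^*+1/T\le3m(rk)^d.\tag{12}$$

**The no case.** Fix a deterministic policy. Call a block of depth $0$ *opened* if it is tested. Call a deeper block *opened* if, for every $i$, at least one of its children $(i,x_i)$ and $(i,y_i)$ is opened.

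We first show that every block of depth $j$ satisfies

$$E[\text{number of tests in the block}]\ge(grk)^j\Pr(\text{the block is opened}).\tag{13}$$

This is clear for $j=0$. For $j\ge1$, let $A_i$ be the set of vertices $x$ for which the child $(i,x)$ is opened. These sets are independent of the block's own edges, because no result before its key slot depends on those edges. By (11),

$$\Pr(\text{opened})=E\prod_i\phi(A_i)\le\frac{E\sum_i|A_i|}{grk}.$$

By induction, the children receive at least $(grk)^{j-1}E\sum_i|A_i|$ tests in expectation. This proves (13).

Next, condition on all the keys and on all the bits that the policy read at depth $0$. This information determines which blocks are opened, and it determines their values.

Each unopened block contains a set of unread bits whose flipping changes its value and changes no key inside it. At depth $0$, flip the bit itself. At greater depth, choose $i$ such that both $(i,x_i)$ and $(i,y_i)$ are unopened, and apply the claim to both children. Their exclusive-or is unchanged, and the block's value changes.

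For a top-level block, this flip preserves probability and preserves the conditioning information. So the values of the unopened top-level blocks are conditionally independent fair bits.

Suppose that at most $m/2$ top-level blocks are opened. Then the onset is conditionally uniform on $M$ slots, where $m\Lambda\le M\le2^m$. Follow the policy through the final slots while its results are negative. If it skips one of the $M$ candidates, its conditional expected loss is at least $4^m/M\ge M$. Otherwise it performs at least $M/2$ tests in conditional expectation. Either way, the conditional expected cost of the final slots is at least $m\Lambda/4$.

Let $p$ be the probability that more than $m/2$ top-level blocks are opened. By (13), the tests inside the blocks cost at least $pm\Lambda/4$ in expectation. The final slots cost at least $(1-p)m\Lambda/4$. Hence

$$J^*\ge m\Lambda/4.\tag{14}$$

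**Finishing the reduction.** By (12), an algorithm with ratio at most $g^d/24$ has expected cost at most $m\Lambda/8$ in the yes case. By (14), its expected cost in the no case is at least twice that. All realized costs are at most $v^{O(d)}$, so $v^{O(d)}$ simulated patients distinguish the two cases with bounded error.

Choose a constant $c$ with $(c+1)(1-\eta)<c$, and take $d=\lceil\log^cv\rceil$. Then $\log(|\mathcal S|T)=O(\log^{c+1}v)$, so for large $v$,

$$2^{\log^{1-\eta}(|\mathcal S|T)}\le g^d/24.$$

An algorithm as in part (b) would therefore solve the NP-hard gap problem in randomized quasi-polynomial time, contrary to the assumption. ∎
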